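# Maximizing Approximately Submodular Functions Is Hard Outside the Value Query Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Horel and Singer proved that exponentially many value queries are needed to maximize, under a cardinality constraint $k$, a function within relative error $\varepsilon=n^{-1/2+\beta}$ of a monotone submodular function. We show that the hardness persists for algorithms with much stronger access to the function. Let $\delta>0$ be arbitrarily small. Even if the function is given as a circuit, no polynomial-time algorithm achieves ratio $n^{-\beta+\delta}$ at the same error level, assuming Learning with Errors, in the random oracle model. Assuming only $\mathrm{NP}\neq\mathrm{RP}$, we rule out the same ratio at error $n^{-1/3+\beta}$, and we show that at error $k^{-1+\beta}$ the greedy algorithm is optimal up to a factor $k^\delta$. Unconditionally, we extend the exponential lower bound at error $n^{-1/2+\beta}$ to algorithms that can query any linear functional of the objective exactly. All results hold for approximations of coverage functions.

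## 1 Introduction

Many selection problems in machine learning are modeled by a submodular objective and then solved on a surrogate for it, such as a learned model [BH11] or a sketch [B+12]. The surrogate is close to the objective but need not be submodular. It is also usually a program that the optimizer can read, whereas the known lower bounds for such surrogates treat them as black boxes.

**Approximate submodularity.** Let $N$ be a ground set of size $n$. Following Horel and Singer [HS16], we call $F:2^N\to\mathbb R$ *$\varepsilon$-approximately submodular* if some normalized monotone submodular $f$ satisfies
$$(1-\varepsilon)f(S)\le F(S)\le(1+\varepsilon)f(S)\qquad\text{for all }S\subseteq N.$$
If $f$ can be chosen to be a coverage function, we call $F$ an *$\varepsilon$-approximate coverage function*.

**Optimization with value queries.** A set $S$ is an *$\alpha$-approximation* if $|S|\le k$ and $F(S)\ge\alpha\max_{|T|\le k}F(T)$. The main theorem of [HS16] (their Theorem 3) states that for $\varepsilon\ge n^{-1/2+\beta}$, beating the ratio $2n^{-\beta/2}$ takes $2^{\Omega(n^{\beta/2})}$ value queries. Their Theorem 4 gives the same conclusion for coverage functions when $\varepsilon\ge n^{-1/3+\beta}$. In the other direction, their Theorem 5 implies that for $\varepsilon\le1/2$ the greedy algorithm has ratio at least
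$$\frac{1-1/e}{1+16\varepsilon k}.\tag{1}$$

These lower bounds hide a random optimal set inside the oracle. The obvious program for the hard function contains that set in the clear, so the argument gives nothing once the program is public. This leads to our question:

<p align="center"><i>Does a vanishing error still prevent optimization when the algorithm is given the function itself?</i></p>

### 1.1 Overview of the results

An *explicit instance* consists of $k$ and a Boolean circuit computing $F$. Running time is measured in the size of the circuit. Below, $0<\delta<\beta$ are constants.

- **Explicit functions at error $n^{-1/2+\beta}$.** Assume Learning with Errors (LWE). In the random oracle model, no polynomial-time algorithm achieves ratio $n^{-\beta+\delta}$ on explicit $n^{-1/2+\beta}$-approximate coverage functions (Theorem 7). This is the error level of the main theorem of [HS16]. The hard instances are efficiently samplable and have $k=\sqrt n$, where greedy achieves $\Omega(n^{-\beta})$ by (1).

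- **NP-hardness.** Unless $\mathrm{NP}=\mathrm{RP}$, ratio $k^{-\beta+\delta}$ is unattainable on explicit $k^{-1+\beta}$-approximate coverage functions. By (1), both the error threshold $1/k$ and the ratio of greedy are therefore optimal in the exponent among polynomial-time algorithms. Under the same assumption, ratio $n^{-\beta+\delta}$ is unattainable at error $n^{-1/3+\beta}$ (Theorem 10).

- **Linear queries.** Suppose that a query may ask for the exact value of $\sum_S c_SF(S)$, for arbitrary real coefficients $c_S$. Then ratio $n^{-\beta+\delta}$ on $n^{-1/2+\beta}$-approximate coverage functions requires $2^{\Omega(n^\delta)}$ queries (Theorem 11). This result is unconditional, and the case $\delta=\beta/2$ implies both Theorems 3 and 4 of [HS16].

### 1.2 Discussion and additional related work

**Oracles vs explicit functions.** Hiding a random set is a standard way to prove query lower bounds for set functions [SF11]. Hassidim and Singer [HS17] used it for constant adversarial error. Recent algorithms for random noise [B+25] and for adversarial perturbations [Agg26] also work with oracles. For explicit approximately submodular functions, the only earlier hardness we know of is the $1-1/e$ bound inherited from maximum coverage [Fei98].

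Closest to our work, Dobzinski and Vondrák [DV12] turned symmetry-gap lower bounds for exactly submodular functions into NP-hardness, by encoding a unique satisfying assignment with a list-decodable code. Section 2.2 follows their plan. The difficulty here is that the hidden set must be recovered from a polynomially small overlap.

**Sources of the techniques.** We use Parvaresh–Vardy codes [PV05], analyzed as in [GUV09]. Concatenating them to reach the exponent $1/3$ is an idea of Guruswami and Rudra [GR11], who applied it to binary codes. A secret that is released by any set with a large enough overlap is a *fuzzy vault* in the sense of Juels and Sudan [JS06].

Our main construction, in Section 2.1, is a vault on only $k^2$ elements that opens on an overlap of $k^{\delta}$. It combines a multiplicative reweighting process with lockable obfuscation [GKW17, WZ17]. The information bound in Section 3 is of a kind familiar from adaptive sensing [ACD13].

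**Scope of the assumptions.** We do not prove NP-hardness at error $n^{-1/2+\beta}$. With no cryptographic assumption, our explicit instances reach only $n^{-1/3+\beta}$ in terms of $n$. The circuits of Theorem 7 call a public hash function, modeled as a random oracle. Its only role is to make a key cycle harmless, as in [BRS02], and we do not know how to remove it.

## 2 Computational lower bounds

We first reduce hardness to the construction of a vault. Section 2.1 then builds vaults from LWE, and Section 2.2 builds them from Boolean formulas.

**The hard functions.** Fix integers $1\le t\le k\le n$ and an error $0<\varepsilon\le1/2$, and put $p=\lfloor\varepsilon k/t\rfloor$. Let $g(\emptyset)=0$ and $g(S)=k+|S|$ for $S\ne\emptyset$. For $H\subseteq N$ of size $k$, define
$$
f^H(S)=g(S)+p|S\cap H|,\qquad
\Delta^H(S)=p\max\Big\{0,\ |S\cap H|-\frac tk\,g(S)\Big\},\qquad
F^H=g+\Delta^H.\tag{2}
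$$
The function $f^H$ is a coverage function. All elements cover $k$ common points, each element of $H$ covers $p+1$ private points, and every other element covers one private point.

Using a fixed order on $N$, we split any set $S$ into $\lceil|S|/k\rceil$ *chunks* of size at most $k$.

**Lemma 1.** *For every $H$ of size $k$:*

1. *$0\le f^H-F^H\le\varepsilon g$. In particular, $F^H$ is an $\varepsilon$-approximate coverage function.*
2. *If $\Delta^H(S)>0$, then some chunk of $S$ contains at least $t$ elements of $H$.*
3. *$F^H(H)\ge(p+2-2\varepsilon)k$, and every $\frac{2t}{\varepsilon k}$-approximation $S$ for $F^H$ satisfies $|S\cap H|\ge t$.*

*Proof.* We have $f^H(S)-F^H(S)=p\min\{|S\cap H|,\,tg(S)/k\}$. Since $pt\le\varepsilon k$ and $g\le f^H$, the first claim follows.

If $\Delta^H(S)>0$, then $|S\cap H|>t(1+|S|/k)\ge t\lceil|S|/k\rceil$. This gives the second claim.

Finally, $F^H(H)\ge2k+p(k-2t)\ge(p+2-2\varepsilon)k\ge(p+1)k$. A feasible set with $|S\cap H|<t$ has value $g(S)\le2k$, so its ratio is at most $2/(p+1)<2t/(\varepsilon k)$. ∎

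**Vaults.** A *$(k,t)$-vault for $H$* is a circuit that takes a set $A\subseteq N$ with $|A|\le k$, always returns either $H$ or $\bot$, and returns $H$ whenever $|A\cap H|\ge t$.

**Lemma 2.** *Given $k,t,p$ and a $(k,t)$-vault for an unknown set $H$, one can construct a circuit for $F^H$ in polynomial time.*

*Proof.* On input $S$, the circuit runs the vault on each chunk of $S$. If some run returns $H$, it evaluates (2). Otherwise it outputs $g(S)$, which is correct by Lemma 1(2). ∎

By Lemma 1(3), a good solution for this circuit opens the vault. So we need vaults that are hard to open, with $t$ and $n$ as small as possible.

**Two tools.** The first is the list recovery property of Parvaresh–Vardy codes. Its proof is recalled in Appendix A.

**Lemma 3** ([PV05, GUV09]). *Let $q$ be a power of two, $d\ge m\ge2$ and $s\ge1$. There are maps $\Gamma_w:\mathbb F_q\to\mathbb F_q^s$, for $w\in\{0,1\}^m$, with the following property. Given $Y\subseteq\mathbb F_q^s$ with $|Y|<d^s$, one can compute a list of fewer than $d^s$ strings that includes every $w$ such that $\Gamma_w(x)\in Y$ for at least $sd^2$ values of $x$. Evaluating the maps and computing the list take deterministic time $\mathrm{poly}(q,d^s)$.*

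The second is a tail bound. If $X$ is a sum of independent indicator variables with $\mathbb E X\le1$, then for every integer $u\ge1$,
$$\Pr[X\ge u]\le\mathbb E\binom Xu\le\frac1{u!}.\tag{3}$$

### 2.1 Hardness at error $n^{-1/2+\beta}$

We need a vault with $n=k^2$ and $t\le k^{\delta}$. It will examine the elements of its input one coordinate at a time. If the input has a large overlap with $H$, then some coordinate shows a noticeable bias among the elements that survive the earlier coordinates, and a binary code can detect this bias. The test for one coordinate depends on the secrets of the earlier ones, so it has to be obfuscated.

**Lockable obfuscation.** We use the following theorem of [GKW17, WZ17], in the perfectly correct form of [GKVW20]. Assume that LWE with subexponential modulus-to-noise ratio is hard for polynomial-time algorithms. Then there are randomized polynomial-time algorithms $\mathrm{Obf}$ and $\mathrm{Sim}$ with the following properties, for polynomial-size circuits $P$ with $\lambda$ output bits and strings $\kappa,K\in\{0,1\}^\lambda$.

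- *Correctness.* On input $v$, the program $\mathrm{Obf}(P,\kappa,K)$ returns $K$ if $P(v)=\kappa$, and $\bot$ otherwise.
- *Security.* Let the lock $\kappa$ be uniform and independent of $(P,K)$. Then a polynomial-time observer who chose $P$ and $K$ has negligible advantage in distinguishing $\mathrm{Obf}(P,\kappa,K)$ from the output of $\mathrm{Sim}$. The simulator receives only $\lambda$ and the size parameters of $P$.

In the random oracle model, all algorithms and circuits may also evaluate one uniformly random function $\mathcal O:\{0,1\}^\lambda\to\{0,1\}^n$.

The binary code we use is a standard concatenation, analyzed in Appendix A.

**Lemma 4.** *Let $\lambda\ge32$ be a power of two and let $B=\lambda^{55}$. There are deterministic $\mathrm{poly}(\lambda)$-time algorithms $\mathrm{Enc}:\{0,1\}^\lambda\to\{\pm1\}^B$ and $\mathrm{Dec}$ with the following property. For $z\in[-1,1]^B$ with rational entries of polynomial bit length, $\mathrm{Dec}(z)$ is a list of $\lambda^{10}$ strings that includes every $\kappa$ with $\langle z,\mathrm{Enc}(\kappa)\rangle\ge B/\lambda^2$.*

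**Constructing the vault.** Fix an integer constant $C\ge56$. Let $\lambda$ be a large power of two, and set
$$k=\lambda^C,\qquad J=\log_2k,\qquad N=[k]\times\{\pm1\}^J,\qquad t=2JB.$$
Thus $n=k^2$. Independently and uniformly, draw maps $b_1,\dots,b_J:[k]\to[B]$ and strings $\kappa_1,\dots,\kappa_J,K\in\{0,1\}^\lambda$. Write $\chi_j=\mathrm{Enc}(\kappa_j)$. The hidden set is
$$H=\big\{(x,y)\in N:\ y_j=\chi_j(b_j(x))\text{ for all }j\in[J]\big\}.$$
It has exactly one element for each $x\in[k]$.

Given $A\subseteq N$, we define weights $a_0,\dots,a_J$ on $N$, starting from the indicator function $a_0=\mathbf 1_A$. Put $\theta=\lambda k/B$. At level $j$, the element $(x,y)$ belongs to *bucket* $b_j(x)$. A bucket is *heavy* if the total $a_{j-1}$-weight of its elements exceeds $\theta$, and *light* otherwise. Define
$$
z_j(b)=\begin{cases}\displaystyle\frac1\theta\sum_{(x,y):\,b_j(x)=b}y_j\,a_{j-1}(x,y)&\text{if $b$ is light,}\\[2mm]0&\text{if $b$ is heavy,}\end{cases}
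$$
$$
a_j(x,y)=\begin{cases}\big(1+y_j\chi_j(b_j(x))\big)\,a_{j-1}(x,y)&\text{if $b_j(x)$ is light,}\\ a_{j-1}(x,y)&\text{if $b_j(x)$ is heavy.}\end{cases}
$$
All weights are integers in $[0,k]$, and $z_j\in[-1,1]^B$. The vector $z_j$ depends on $A$, on $b_1,\dots,b_j$ and on $\kappa_1,\dots,\kappa_{j-1}$. It does not depend on $\kappa_j,\dots,\kappa_J$.

Let $P_j$ be the circuit that maps $(A,i)$ to the $i$-th entry of $\mathrm{Dec}(z_j)$. It is obtained from a fixed polynomial-size circuit by hardwiring $b_1,\dots,b_j$ and $\kappa_1,\dots,\kappa_{j-1}$, so its size parameters do not depend on their values. We publish
$$\widetilde P_j=\mathrm{Obf}(P_j,\kappa_j,K)\quad(j\in[J]),\qquad\mu=\mathcal O(K)\oplus\mathbf 1_H.$$

On input $A$, the circuit $D$ evaluates $\widetilde P_j(A,i)$ for all $j\in[J]$ and $i\in[\lambda^{10}]$. If every evaluation gives $\bot$, it returns $\bot$. Otherwise it has obtained $K$, and it returns $\mathcal O(K)\oplus\mu=\mathbf 1_H$.

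**Lemma 5.** *For large $\lambda$, the circuit $D$ is a $(k,t)$-vault for $H$ with probability at least $1-2^{-\lambda}$.*

*Proof.* We first establish a property of the bucket maps. Let $U_1,\dots,U_J\subseteq[B]$ each have size at most $2B/\lambda$. Call $x\in[k]$ *exceptional* for these sets if $b_j(x)\in U_j$ for at least $2C$ values of $j$. For large $\lambda$ we have $2J\le\sqrt\lambda$. So for fixed sets, each $x$ is exceptional independently, with probability at most
$$\binom J{2C}\Big(\frac2\lambda\Big)^{2C}\le\Big(\frac{2J}\lambda\Big)^{2C}\le\frac1k.$$
Apply (3) and take a union bound over the at most $2^{JB}$ choices of sets. Except with probability $2^{JB}/(JB)!\le2^{-\lambda}$, every choice has fewer than $JB$ exceptional values. Assume from now on that this holds.

The circuit $D$ returns only $H$ or $\bot$. Let $|A|\le k$ and suppose that $D(A)=\bot$. We must show that $|A\cap H|<t$.

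Since no lock opens, $\kappa_j\notin\mathrm{Dec}(z_j)$ for every $j$. By Lemma 4, $\langle z_j,\chi_j\rangle<B/\lambda^2$. Let $W_j$ be the total weight of $a_j$. The definitions give
$$W_j-W_{j-1}=\theta\,\langle z_j,\chi_j\rangle<\frac k\lambda.$$
Since $W_0\le k$ and $J\le\lambda$, we get $W_j\le2k$ for all $j$. Hence the set $U_j$ of heavy buckets at level $j$ has size at most $2k/\theta=2B/\lambda$. Fewer than $JB$ elements of $H$ have a first coordinate that is exceptional for these sets.

Now take $(x,y)\in A\cap H$ with $x$ not exceptional. Its weight doubles at each level where its bucket is light, and is unchanged at the other levels, of which there are at most $2C-1$. So
$$a_J(x,y)\ge2^{J-2C+1}=2k/4^C.$$
Weights are nonnegative and $W_J\le2k$, so there are at most $4^C$ such elements. Altogether, $|A\cap H|<JB+4^C\le t$. ∎

**Hiding.** Next we show that the published data do not help to open the vault.

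**Lemma 6.** *A randomized polynomial-time algorithm that receives $\widetilde P_1,\dots,\widetilde P_J,\mu$ and has access to $\mathcal O$ finds a set $A$ with $D(A)\ne\bot$ with only negligible probability.*

*Proof.* Extend the algorithm so that it ends by running $D$ on its output. When it succeeds, it then queries $\mathcal O$ at $K$. It suffices to bound the probability of that query.

Give the algorithm, in place of $\mathcal O$, an oracle $\mathcal O'$ that agrees with $\mathcal O$ away from $K$ and has a fresh uniform value at $K$. The two executions coincide until $K$ is first queried, so the probability of querying $K$ is unchanged. Now $\mathcal O(K)$ is used only to mask $\mathbf 1_H$. Therefore $\mu$ and $\mathcal O'$ are uniform, independent of each other, and independent of the bucket maps, the locks, $K$ and the programs.

For $0\le j\le J$, let $E_j$ be this modified experiment with $\widetilde P_{j+1},\dots,\widetilde P_J$ replaced by outputs of $\mathrm{Sim}$. In $E_j$, the string $\kappa_j$ is used only as the lock of $\widetilde P_j$, because $P_1,\dots,P_j$ do not depend on it and $\mu$ is now a uniform string.

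Consider an observer who samples the bucket maps, $\kappa_1,\dots,\kappa_{j-1}$, $K$ and $\mu$, and who receives either $\mathrm{Obf}(P_j,\kappa_j,K)$ or a simulated program. The observer can generate the other $J-1$ programs, run the algorithm while sampling $\mathcal O'$ lazily, and test whether $K$ is queried. This reproduces $E_j$ in the first case and $E_{j-1}$ in the second. By security of the obfuscator and the hybrid argument, the probabilities of querying $K$ in $E_J$ and in $E_0$ differ negligibly.

In $E_0$ the algorithm's view is independent of $K$, so it queries $K$ with probability at most $\mathrm{poly}(\lambda)2^{-\lambda}$. ∎

**Theorem 7.** *Assume LWE, and fix rational constants $0<\delta<\beta<1/2$. In the random oracle model there is a polynomial-time sampler that, for an infinite sequence of sizes $n$, outputs explicit instances $(F,k)$ with $k=\sqrt n$ such that:*

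1. *except with negligible probability, $F$ is an $n^{-1/2+\beta}$-approximate coverage function;*
2. *every randomized polynomial-time algorithm that is given the circuit for $F$ finds an $n^{-\beta+\delta}$-approximation with only negligible probability.*

*Proof.* Choose $C\ge56/\delta$ and $\varepsilon=n^{-1/2+\beta}$. The sampler generates $D$ and applies the construction of Lemma 2. The first claim follows from Lemmas 5 and 1(1).

We have $\varepsilon k=n^\beta$, and $2t=4J\lambda^{55}\le\lambda^{56}\le n^\delta$ for large $\lambda$. Hence $2t/(\varepsilon k)\le n^{-\beta+\delta}$. Whenever $D$ is a vault, Lemma 1(3) shows that every $n^{-\beta+\delta}$-approximation $S$ satisfies $D(S)\ne\bot$. The circuit for $F$ is computed from the published data alone, so the second claim follows from Lemmas 5 and 6. ∎

### 2.2 NP-hardness

We now drop both LWE and the random oracle. The hidden set will encode a satisfying assignment that the reduction does not know.

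**Encoding assignments as sets.** We use the following property of random functions, proved in Appendix B. The *graph* of $\pi:[q]\to[q]$ is the set $\{(u,\pi(u)):u\in[q]\}$.

**Lemma 8.** *Let $\pi_1,\dots,\pi_M:[q]\to[q]$ be independent uniformly random functions, and let $\tau!\ge2Mq^2$. With probability at least $1-2^{-q}$, every $A\subseteq[q]^2$ with $|A|\le q$ meets fewer than $q$ of their graphs in $\tau$ or more points.*

Call a family of $k$-element sets $H_w\subseteq N$, $w\in\{0,1\}^m$, *$t$-decodable* if the following two tasks take deterministic time $\mathrm{poly}(m)$:

- computing $H_w$ from $w$;
- given $A$ with $|A|\le k$, computing a list that includes every $w$ with $|A\cap H_w|\ge t$.

**Lemma 9.** *Fix an integer $r\ge3$ and let $s=2r+1$. For large $m$, let $d$ be the least power of two with $d\ge m$, and let $q=d^r$. In time $\mathrm{poly}(m)$, and with probability at least $1/2$, one can construct $t$-decodable families with either of the following parameters:*

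- *(a) $k=q$, $\ n=q^{s+1}$, $\ t=sd^2$;*
- *(b) $k=q^2$, $\ n=q^3$, $\ t=(sd^2+2d)q$.*

*Proof.* Take the maps $\Gamma_w$ of Lemma 3, and note that $d^s=dq^2>2q^2$.

(a) Let $N=\mathbb F_q\times\mathbb F_q^s$ and $H_w=\{(x,\Gamma_w(x)):x\in\mathbb F_q\}$. To decode $A$, apply Lemma 3 to the projection of $A$ on $\mathbb F_q^s$, which has at most $q<d^s$ elements.

(b) Draw a random function $\pi_y:[q]\to[q]$ for each $y\in\mathbb F_q^s$. For large $m$ we have $d!\ge2q^{s+2}$. So with probability at least $1/2$ the conclusion of Lemma 8 holds with $\tau=d$. Let $N=\mathbb F_q\times[q]^2$ and
$$H_w=\big\{(x,u,\pi_{\Gamma_w(x)}(u)):\ x\in\mathbb F_q,\ u\in[q]\big\}.$$

Given $A$ with $|A|\le q^2$, split each slice $A_x=\{(u,v):(x,u,v)\in A\}$ into $\lceil|A_x|/q\rceil$ pieces of size at most $q$. There are at most $2q$ pieces in total. Let $Y$ be the set of $y$ for which the graph of $\pi_y$ meets some piece in at least $d$ points. It can be computed by enumeration, and $|Y|\le2q^2<d^s$ by Lemma 8. Apply Lemma 3 to $Y$. (If the random choice failed and $Y$ is too large, return the empty list.)

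Suppose that $w$ is not in the list. Then fewer than $sd^2$ values of $x$ have $\Gamma_w(x)\in Y$, and each of these slices contributes at most $q$ elements to $A\cap H_w$. In the other slices, each piece contributes fewer than $d$ elements. Hence $|A\cap H_w|<sd^2q+2qd=t$. ∎

We say that a randomized algorithm *achieves* ratio $\alpha$ on a class of instances if, on each of them, it returns an $\alpha$-approximation with probability at least $1/2$.

**Theorem 10.** *Fix rational constants $0<\delta<\beta<1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm achieves*

- *(a) ratio $k^{-\beta+\delta}$ on explicit $k^{-1+\beta}$-approximate coverage functions; or*
- *(b) for $\beta<1/3$, ratio $n^{-\beta+\delta}$ on explicit $n^{-1/3+\beta}$-approximate coverage functions.*

*Proof.* By [VV86], it suffices to use such an algorithm to find, with constant probability, the satisfying assignment $w^*$ of a formula $\varphi$ that has exactly one. Let $m$ be the number of variables. We may assume that $m$ is large, by adding variables that are forced to be false.

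Choose $r\ge3/\delta$ and take the corresponding family from Lemma 9. Let $D$ be the circuit that decodes its input, returns $H_w$ if some $w$ in the list satisfies $\varphi$, and returns $\bot$ otherwise. It is a $(k,t)$-vault for $H_{w^*}$. Lemma 2 then gives a polynomial-size circuit for $F^{H_{w^*}}$, with $\varepsilon=k^{-1+\beta}$ in case (a) and $\varepsilon=n^{-1/3+\beta}$ in case (b).

For large $m$ we have $\varepsilon\le1/2$ and $2(sd^2+2d)\le d^3\le q^\delta$. Therefore
$$
\text{(a)}\quad\frac{2t}{\varepsilon k}=\frac{2sd^2}{k^\beta}\le k^{-\beta+\delta},
\qquad\qquad
\text{(b)}\quad\frac{2t}{\varepsilon k}=\frac{2(sd^2+2d)}{n^\beta}\le n^{-\beta+\delta}.
$$
By Lemma 1(3), a successful output $S$ of the algorithm has $|S\cap H_{w^*}|\ge t$. Decoding $S$ gives a list containing $w^*$, which we identify by evaluating $\varphi$. The overall success probability is at least $1/4$.

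On other formulas we stop the algorithm at its time bound. Every assignment we output has been verified, so the error is one-sided. ∎

## 3 Query-complexity lower bounds

We end with an unconditional strengthening of the main theorem of [HS16]. A *linear query* specifies real coefficients $(c_S)_{S\subseteq N}$ and receives the exact value of $\sum_Sc_SF(S)$. A single such query can return a value of $F$, a value or derivative of its multilinear extension, a Fourier coefficient, or a Shapley value.

The functions $F^H$ are easy in this model. When $p\ge1$ and $k>2t$, the sum $\sum_{S\ni e}F^H(S)$ is larger for $e\in H$ than for $e\notin H$, so $n$ queries reveal $H$. We mask this signal by adding exponentially many faint decoys.

**Theorem 11.** *Let $2\le k\le\sqrt n$, let $t$ be an integer with $40\log_2k\le t\le k$, and let $0<\varepsilon\le1/2$. For every randomized algorithm that makes at most $2^{t/2}$ adaptive linear queries, there is an $\varepsilon$-approximate coverage function on which it returns a $\frac{5t}{\varepsilon k}$-approximation with probability at most $2^{-t/8}$.*

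For $0<\delta<\beta<1/2$ and large $n$, take $k=\lfloor\sqrt n\rfloor$, $t=\lfloor n^\delta/6\rfloor$ and $\varepsilon=n^{-1/2+\beta}$. The ratio in the theorem is then at most $n^{-\beta+\delta}$, which gives the statement in Section 1.1.

*Proof.* **Construction.** Identify $[k]^2$ with a subset of $N$ and let $M=2^t$. Since $t!\ge4^t\ge2Mk^2$, Lemma 8 provides $k$-element sets $H_1,\dots,H_M$ such that
$$\big|\{v:\ |A\cap H_v|\ge t\}\big|<k\qquad\text{whenever }|A|\le k.\tag{4}$$
Use the functions in (2) with error $\varepsilon/2$, so that $p=\lfloor\varepsilon k/(2t)\rfloor$. For $\xi\in\mathbb R^M$, put
$$F_\xi=g+\sum_{v=1}^M\xi_v\,\Delta^{H_v}.$$
The hard distribution is $\xi=e_w+\sigma G$. Here $w$ is uniform in $[M]$, $e_w$ is the $w$-th unit vector, $G$ is an independent standard Gaussian vector, and $\sigma=1/(2k^2\sqrt t)$.

**Validity and gap.** Let $\mathcal E$ be the event $\|\sigma G\|_\infty\le k^{-2}$. It fails with probability at most $2Me^{-2t}\le1/2$.

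Fix $S\neq\emptyset$. By Lemma 1(2) and (4), at most $k\lceil|S|/k\rceil\le g(S)$ of the values $\Delta^{H_v}(S)$ are nonzero. Each is at most $pk\le\varepsilon k^2/2$. So on $\mathcal E$,
$$|F_\xi(S)-F^{H_w}(S)|\le\frac\varepsilon2\,g(S)\qquad\text{for all }S.$$
Together with Lemma 1(1), this shows that $F_\xi$ is within relative error $\varepsilon$ of $f^{H_w}$.

On $\mathcal E$, Lemma 1(3) also gives $F_\xi(H_w)\ge(p+2-\varepsilon)k-\varepsilon k\ge(p+1)k$. A feasible set with $|S\cap H_w|<t$ has value at most $(1+\varepsilon/2)2k\le5k/2$. Its ratio is therefore at most $\frac5{2(p+1)}<\frac{5t}{\varepsilon k}$.

**Indistinguishability.** Fix the random bits of the algorithm. We may assume that on every input it makes $T=\lfloor2^{t/2}\rfloor$ queries and returns a feasible set $S$. Up to a known additive term, the $i$-th answer is $\langle u_i,\xi\rangle$, where $u_i\in\mathbb R^M$ is determined by the earlier answers. By Gram–Schmidt, and by replacing redundant queries with new ones, we may assume that $u_1,\dots,u_T$ are orthonormal.

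Let $\mathbb P_w$ be the law of the answers when $\xi=e_w+\sigma G$, and let $\mathbb P_0$ be their law when $\xi=\sigma G$. Conditioned on the earlier answers, the component of $G$ orthogonal to $u_1,\dots,u_{i-1}$ is still standard Gaussian. So the $i$-th answer has conditional law $\mathcal N(u_i(w),\sigma^2)$ under $\mathbb P_w$ and $\mathcal N(0,\sigma^2)$ under $\mathbb P_0$. The chain rule for relative entropy gives
$$\frac1M\sum_w\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_w)=\frac1{2\sigma^2M}\,\mathbb E_0\sum_{i=1}^T\sum_wu_i(w)^2=\frac T{2\sigma^2M}.$$
By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_0$ and $\mathbb P_w$, averaged over $w$, is at most
$$\sqrt{\frac T{4\sigma^2M}}=k^2\sqrt{\frac{tT}M}\le k^{5/2}2^{-t/4}.$$

Under $\mathbb P_0$ the output does not depend on $w$. By (4), it then satisfies $|S\cap H_w|\ge t$ with probability less than $k/M$. Hence, under the hard distribution,
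$$\Pr\big[\,|S\cap H_w|\ge t\ \big|\ \mathcal E\,\big]\le2\big(k2^{-t}+k^{5/2}2^{-t/4}\big)\le k^52^{-t/4}\le2^{-t/8}.$$
This holds for every choice of the random bits. By averaging, there is a fixed pair $(w,G)$ satisfying $\mathcal E$ for which it holds over the random bits alone. The corresponding $F_\xi$ is the required function. ∎

## A Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Over fields of characteristic two, irreducible polynomials can be constructed [Sho90] and roots can be found [Ber70] in deterministic polynomial time. Fix an irreducible $E\in\mathbb F_q[X]$ of degree $m$. Define
$$R_w=\sum_{i=1}^mw_iX^{i-1},\qquad R_{w,i}=R_w^{\,d^i}\bmod E,\qquad\Gamma_w(x)=\big(R_{w,0}(x),\dots,R_{w,s-1}(x)\big).$$

Since $|Y|<d^s$, solving a linear system gives a nonzero $s$-variate polynomial $Q$ over $\mathbb F_q$ that has degree less than $d$ in each variable and vanishes on $Y$. The univariate polynomial $Q(R_{w,0},\dots,R_{w,s-1})$ has degree at most $s(d-1)(m-1)<sd^2$. If $\Gamma_w(x)\in Y$ for at least $sd^2$ values of $x$, this polynomial is zero. Reducing modulo $E$ then shows that $R_w$, as an element of the field $\mathbb F_q[X]/(E)$, is a root of
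$$Q^*(Z)=Q\big(Z,Z^d,\dots,Z^{d^{s-1}}\big).$$
Base-$d$ expansions are unique, so $Q^*$ is nonzero, and its degree is less than $d^s$. We find its roots and output the strings $w$ for which $R_w$ is among them. ∎

*Proof of Lemma 4.* Apply Lemma 3 with $m=d=\lambda$, $q=\lambda^5$ and $s=10$. Identify $\mathbb F_q^s$ with $\mathbb F_2^\ell$, where $2^\ell=\lambda^{50}$. Index the $B$ coordinates by pairs $(x,u)\in\mathbb F_q\times\mathbb F_2^\ell$, and set
$$\mathrm{Enc}(\kappa)(x,u)=(-1)^{u\cdot\Gamma_\kappa(x)}.$$

Given $z$, compute $\hat z_x(y)=2^{-\ell}\sum_uz(x,u)(-1)^{u\cdot y}\in[-1,1]$ for all $x$ and $y$. Let $Y$ be the set of $y$ such that $\hat z_x(y)\ge1/(2\lambda^2)$ for some $x$. By Parseval's identity, each $x$ contributes at most $4\lambda^4$ elements, so $|Y|\le4\lambda^9<d^s$. Define $\mathrm{Dec}(z)$ as the list given by Lemma 3 for $Y$, padded to length $\lambda^{10}$.

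If $\langle z,\mathrm{Enc}(\kappa)\rangle\ge B/\lambda^2$, then the average of $\hat z_x(\Gamma_\kappa(x))$ over $x$ is at least $\lambda^{-2}$. So $\Gamma_\kappa(x)\in Y$ for at least $q/(2\lambda^2)=\lambda^3/2\ge sd^2$ values of $x$, and $\kappa$ is in the list. ∎

## B Proof of Lemma 8

It suffices to treat sets $A$ of size exactly $q$. For fixed $A$ and $i$, the number of points of $A$ on the graph of $\pi_i$ is a sum of $q$ independent indicators with total mean $1$. By (3), it reaches $\tau$ with probability at most $1/\tau!$. These events are independent for different $i$. There are at most $q^{2q}$ sets $A$ and at most $M^q$ choices of $q$ distinct indices, so the failure probability is at most $(Mq^2/\tau!)^q\le2^{-q}$. ∎
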